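\documentclass[12pt,letterpaper]{article}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Round}{Round}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{\LARGE\bf Tracking Time-Varying Parameters within $1+\eps$ of the Optimal Error with Fixed Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time linear regression with $N$ parameters that drift at a bounded rate. For every $\eps>0$ we give a recursive estimator whose error is at most $1+\eps$ times the smallest worst-case error that any estimator can achieve, for every regressor sequence and at every time. Its memory and its work per step depend only on $N$ and $\eps$, and it uses no information about the excitation. Under persistent excitation, the error converges exponentially to a ball whose radius is optimal up to the factor $1+\eps$. A linear version, which does not need the drift bound, attains the same factor in each direction with order $(2^N/\eps)^{O(N)}$. We show that order $\eps^{-\Omega(N)}$ is necessary, and that every adaptive law whose gain is computed from the regressors loses a factor exponential in $N$.
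\end{abstract}

\section{Introduction}
\label{sec:intro}
Adaptive filters and controllers must often follow parameters that change during operation \cite{goodwin}. The estimation error then cannot be driven to zero. The usual guarantee is that it approaches a ball whose radius is proportional to the rate of change. This paper asks how small a recursive estimator can make that ball.

Guarantees of this kind rest on persistent excitation (PE). Recursive least squares (RLS) with forgetting converges exponentially under PE \cite{johnstone}, and Kalman filter based tracking is analyzed in \cite{guo}. Cui, Gaudio and Annaswamy \cite{cui} propose a law with a time-varying gain matrix. Their Theorem 1 asserts exponential convergence to a compact set when the hyperparameters are matched to the excitation, and they leave drifting parameters without PE for future work. Lai and Bernstein \cite{lai} prove ultimate boundedness under drift and noise for a large family of RLS variants. The radii in \cite{cui,lai} are expressed through excitation constants and bounds on the gain matrix. They are not compared with the best radius that the given regressors permit.

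That radius is attained by set-membership estimation, which propagates all parameter values consistent with the data \cite{schweppe,bertsekas,milanese,shamma}. The description of this set can grow without bound. It is therefore replaced by an ellipsoid, a parallelotope, a zonotope or a box \cite{schweppe,chisci,alamo,casini}, and the overestimates accumulate, which is known as the wrapping effect \cite{kuhn}. A bounded distance to the exact set is obtained for time-invariant systems in \cite{cong}. One can instead keep a window of data, but the required length grows as the excitation weakens. The closest result to ours that we know comes from computational geometry. Chan \cite{chan}, improving on \cite{agarwal}, maintains a $(1+\eps)$-approximation of the convex hull of a stream of points in constant space. By polarity this corresponds to intersecting centered strips, a situation without drift.

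This paper makes two contributions. Theorem \ref{th:main} replaces the radius in \cite[Theorem 1]{cui} by $1+\eps$ times the optimal one. It imposes no condition linking the design to the excitation, allows bounded noise, and remains valid without PE. The memory is independent of time and of the regressors. Theorem \ref{th:lower} shows that, for small $\eps$, the order of our linear estimator is optimal up to a constant in the exponent. It also shows that the law of \cite{cui} had to be replaced, since no law of that form can achieve such a guarantee.

Several ingredients are borrowed. Moving orthogonal frames are used against wrapping in \cite{lohner}, and replacing a direction only after a twofold improvement is the doubling device of \cite{chan}. Merging and reducing summaries in a hierarchy goes back to \cite{bentley}; see also \cite{kuhn,agarwal}. The idea of bounding the height of the hierarchy by allowing long runs of similar blocks is that of factorization forests \cite{simon}. Duality for linear estimates and the factor two for interpolating estimates are standard in optimal recovery \cite{micchelli}. The new steps are a frame in which every dual path has small variation (Lemma \ref{lem:var}) and a rounding whose error does not grow along a run (Lemma \ref{lem:run}).

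Sections \ref{sec:pre} and \ref{sec:problem} contain preliminaries and the problem. Section \ref{sec:algo} describes two algorithms, the second built on the first. They are analyzed in Sections \ref{sec:one} and \ref{sec:two}. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^N$, and $\mathbf e_1,\dots,\mathbf e_N$ for the standard basis. The center and radius of a compact set are those of the smallest ball containing it. We put $\max\emptyset=-\infty$. For $\cP,\cA\subset\R^N\times\R^N$, the composition $\cP\circ\cA$ consists of the pairs $(\xi,\eta)$ such that $(\xi,\eta')\in\cP$ and $(\eta',\eta)\in\cA$ for some $\eta'$.

\begin{definition}
A sequence $\phi_k\in\R^N$ with $\|\phi_k\|\le\phi_{\max}$ is PE with window $T$ and level $\alpha>0$ if $\sum_{i=k}^{k+T-1}\phi_i\phi_i^\top\succeq\alpha I$ for all $k\ge0$.
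\end{definition}

The following consequence of linear programming duality will be used to compress polytopes.

\begin{lemma}
\label{lem:lp}
Let $X,C$ be polytopes and $\ell$ a linear function. There is a set $Y\supset X$, defined by one linear inequality, with $\max_{Y\cap C}\ell=\max_{X\cap C}\ell$.
\end{lemma}
\begin{proof}
If $X\cap C=\emptyset$, separate the two sets strictly. Otherwise duality gives $\ell=\ell_1+\ell_2$ with $\max_X\ell_1+\max_C\ell_2=\max_{X\cap C}\ell$. Take $Y=\{\ell_1\le\max_X\ell_1\}$.
\end{proof}

\section{Problem Formulation}
\label{sec:problem}
The model is
\begin{equation}
y_k=\phi_k^\top\theta_k^*+w_k,\qquad k\ge0,
\end{equation}
with known regressors $\phi_k\in\R^N$. The estimate $\theta_k$ uses $y_0,\dots,y_{k-1}$, and its error is $\tilde\theta_k=\theta_k-\theta_k^*$. Let $\Delta^*>0$, and let $\sigma\ge0$ and $r_0>0$ be known.

\begin{assumption}
\label{as:1}
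$\|\theta_{k+1}^*-\theta_k^*\|\le\Delta^*$ and $|w_k|\le\sigma\Delta^*$ for all $k$.
\end{assumption}
\begin{assumption}
\label{as:2}
$\|\theta_0^*-\theta_0\|\le r_0\Delta^*$.
\end{assumption}

The setting of \cite{cui} is $\sigma=0$. We assume no bound on $\|\theta_k^*\|$.

\begin{remark}
\label{rem:start}
Under PE, Assumption \ref{as:2} requires no prior knowledge. Wait for the first $k_0$ with $G=\sum_{i<k_0}\phi_i\phi_i^\top\succ0$. The least squares estimate is then within $r_0\Delta^*$ of $\theta_{k_0}^*$, where $r_0^2=\sum_{i<k_0}(k_0\|\phi_i\|+\sigma)^2/\lambda_{\min}(G)$. Take $k_0$ as the time origin.
\end{remark}

Call $\vartheta_0,\dots,\vartheta_k$ \emph{feasible at level} $\Delta$ if
\[
\|\vartheta_0-\theta_0\|\le r_0\Delta,\qquad\|\vartheta_{i+1}-\vartheta_i\|\le\Delta,\qquad|y_i-\phi_i^\top\vartheta_i|\le\sigma\Delta\quad(i<k).
\]
Let $X_k(\Delta)$ be the set of endpoints $\vartheta_k$ of such paths. For the given regressors, let $\rho_k$ be the supremum, over all outputs, of the radius of $X_k(1)$. The points of $X_k(\Delta^*)$ cannot be distinguished from one another. Hence, by scaling, \emph{$\rho_k\Delta^*$ is the smallest worst-case value of $\|\tilde\theta_k\|$ over all estimators}, whatever their memory. We write $\rho_k^0\le\rho_k$ for the same quantity when $r_0=0$, that is, when the initial parameter is known. Optimality always refers to the given regressors. Our upper bounds hold along each trajectory, so they also apply when $\phi_k$ contains past outputs, as in \cite{cui}.

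Let $K_k$ be the symmetric set $X_k(1)$ obtained for $\theta_0=0$ and zero outputs, and let $\rho_k(z)=\max_{x\in K_k}z^\top x$. No estimate of $z^\top\theta_k^*$ has worst-case error below $\rho_k(z)\Delta^*$. Half the difference of two points of any $X_k(1)$ lies in $K_k$, so
\begin{equation}
\label{eq:rho}
\max_{\|z\|=1}\rho_k(z)\le\rho_k\le\sum_{j=1}^N\rho_k(\mathbf e_j).
\end{equation}

A \emph{dual path} consists of vectors $z_0,\dots,z_k$ and scalars $\mu_i$ with $z_{i+1}=z_i+\mu_i\phi_i$. Its value and cost are
\[
\psi=z_0^\top\theta_0+\sum_{i<k}\mu_iy_i,\qquad\Lambda=r_0\|z_0\|+\sum_{i<k}\big(\|z_{i+1}\|+\sigma|\mu_i|\big).
\]

\begin{lemma}
\label{lem:dual}
$\vartheta\in X_k(\Delta)$ if and only if $z_k^\top\vartheta\le\psi+\Delta\Lambda$ for every dual path.
\end{lemma}
\begin{proof}
The tuples $(\vartheta_k,y_0,\dots,y_{k-1})$ with $\vartheta_k\in X_k(\Delta)$ form a compact convex set. We have
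\[
z_k^\top\vartheta_k-\sum_{i<k}\mu_iy_i=z_0^\top\vartheta_0+\sum_{i<k}\big[z_{i+1}^\top(\vartheta_{i+1}-\vartheta_i)+\mu_i(\phi_i^\top\vartheta_i-y_i)\big].
\]
The initial point, increments and residuals range independently over balls. So the support function of this set at $(z_k,-\mu_0,\dots,-\mu_{k-1})$ equals $z_0^\top\theta_0+\Delta\Lambda$.
\end{proof}

\section{Adaptive Laws with Fixed Memory: The Algorithms}
\label{sec:algo}
\subsection{Algorithm 1: A Coarse Estimate in a Moving Frame}
The first algorithm keeps an estimate $\bar\theta_k$, an orthonormal basis $f_{1,k},\dots,f_{N,k}$, and radii $r_{j,k}$. Initially $\bar\theta_0=\theta_0$, $f_{j,0}=\mathbf e_j$ and $r_{j,0}=r_0$. When describing one step we omit the time index and mark the next time by $+$. Put
\[
c_j=f_j^\top\phi,\qquad g_j=\sum_{i\ge j}c_if_i,\qquad s_j=\sigma+\sum_{i<j}|c_i|r_i,\qquad\cS=\{j:2s_j<r_j\|g_j\|\}.
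\]
For $j\notin\cS$ let $a_j=r_j$ and $H_j=I$. For $j\in\cS$ choose $\beta_j=\pm1/\|g_j\|$ so that the unit vector $u_j=\beta_jg_j$ satisfies $u_j^\top f_j\ge0$, and let
\[
a_j=\frac{s_j}{\|g_j\|},\qquad v_j=\frac{f_j+u_j}{1+u_j^\top f_j},\qquad H_j=I-v_j(f_j+u_j)^\top.
\]
With $Q_j=H_1\cdots H_{j-1}$ and $\delta_j=1+\sum_{i\in\cS,\,i<j}(r_i+a_i)$, the update is
\begin{align}
\bar\theta^+&=\bar\theta+L(y-\phi^\top\bar\theta),\qquad L=\sum_{j\in\cS}\beta_jQ_jv_j,\label{eq:gain}\\
f_j^+&=Q_{N+1}f_j,\qquad r_j^+=a_j+\delta_j.
\end{align}
Thus a direction is exchanged when the measurement offers one that is more than twice as accurate. The algorithm supplies affine coordinates $\Phi_k$ and their speeds $\omega_{j,k}$:
\[
\Phi_k(\vartheta)_j=\frac{f_{j,k}^\top(\vartheta-\bar\theta_k)}{r_{j,k}\Delta^*},\qquad
\omega_j=\begin{cases}2,&j\in\cS,\\2\delta_j/r_j^+,&j\notin\cS.\end{cases}
\]

\subsection{Algorithm 2: Refinement to the Factor $1+\eps$}
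Fix $0<\eps\le1$ and put
\begin{equation}
\label{eq:h}
h=\big\lceil37N^218^N/\eps\big\rceil^{-1},\qquad M_\eps=(N+2)h^{-6N}=(2^N/\eps)^{O(N)}.
\end{equation}
Let $B'$ be defined by the inequalities $u^\top x\le1$, where $u$ runs over an $h/2$-net of the unit sphere with at most $(5/h)^N$ points. Then $B\subset B'\subset(1+h)B$.

For a time interval $I=[s,t]$, let $\Omega_j(I)=\sum_{s\le i<t}\omega_{j,i}$. Coordinate $j$ is \emph{active} on $I$ if $\Omega_j(I)\ge h$. Define
\begin{align*}
\cC(I)&=\{(\xi,\eta)\in[-1,1]^{2N}:|\eta_j-\xi_j|\le\Omega_j(I)\text{ for all }j\},\\
\cR_k&=\cC([k,k+1])\cap\big\{(\Phi_k(\vartheta),\Phi_{k+1}(\vartheta')):|y_k-\phi_k^\top\vartheta|\le\sigma\Delta^*,\ \vartheta'-\vartheta\in\Delta^*B'\big\}.
\end{align*}
Tile $[-1,1]^N$ by closed cubes of side $h^2$, called \emph{cells}. Let $Z(I)$ be the set of $q\in\R^N$ such that, for every nonzero entry, $|q_j|$ is an integer power of $1+h$ and $h\le|q_j|\Omega_j(I)\le1$.

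Given a polytope $X\subset\cC(I)$, apply Lemma \ref{lem:lp} to each product of cells $C\times C'$ and each function $q^\top(\eta-\xi)$ with $q\in Z(I)$. Let $\Round_I(X)$ be the intersection of $\cC(I)$ with the resulting sets. Then $Y=\Round_I(X)$ contains $X$, and
\begin{equation}
\label{eq:round}
\max_{Y\cap(C\times C')}q^\top(\eta-\xi)=\max_{X\cap(C\times C')}q^\top(\eta-\xi)
\end{equation}
for all these $C,C',q$. There are $(2/h^2)^{2N}$ products of cells, and $|Z(I)|\le(3+2\log_{1+h}(1/h))^N\le(8h^2)^{-N}$. So $Y$ is defined by at most $h^{-6N}$ inequalities.

A \emph{block} is a pair $(I,\cP)$ with $\cP\subset\cC(I)$; of $I$, only the numbers $\Omega_j(I)$ need to be kept. The algorithm has $N+1$ slots, initially empty, each able to hold one block. On receiving $(\phi_k,y_k)$ it updates Algorithm 1 and proceeds as follows.
\begin{enumerate}
\item Set $(I,\cP)=([k,k+1],\cR_k)$ and $n=1$.
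\item If slot $n$ holds $(I',\cP')$, replace $(I,\cP)$ by $(I'\cup I,\cP'\circ\cP)$ and empty the slot.
\item Replace $\cP$ by $\Round_I(\cP)$.
\item If fewer than $n$ coordinates are active on $I$, store $(I,\cP)$ in slot $n$ and stop. Otherwise increase $n$ by one and return to step 2.
\end{enumerate}
The loop stops by $n=N+1$. After $k$ samples, the stored intervals, read from the highest slot down, are consecutive and cover $[0,k]$. Let $P_k$ be the set of $\vartheta$ such that $(\Phi_0(\vartheta_0),\Phi_k(\vartheta))$ lies in the composition of the stored polytopes for some $\vartheta_0\in\theta_0+r_0\Delta^*B'$. The estimate $\theta_k$ is the center of $P_k$.

At most $M_\eps$ inequalities are stored. A step consists of linear programs and one smallest-ball problem, whose number and sizes depend only on $N$ and $\eps$. We assume exact real arithmetic.

\section{Stability Analysis for Algorithm 1}
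\label{sec:one}
Let $E_j=\operatorname{span}(f_j,\dots,f_N)$, with orthogonal projection $\Pi_j$. For $j\in\cS$, the matrix $H_j$ is the reflection along $v_j\in E_j$, and
\[
H_ju_j=-f_j,\qquad H_jv_j=-v_j,\qquad v_j^\top f_j=1,\qquad\|v_j\|\le\sqrt2,\qquad a_j<r_j/2.
\]
Every $H_j$ fixes $f_1,\dots,f_{j-1}$ and preserves $E_1,\dots,E_j$. Hence $E_j^+=Q_jE_j$ and $f_j^+=Q_jH_jf_j$.

\subsection{Boundedness of the Coordinates}
\begin{lemma}
\label{lem:box}
If a path is feasible at level $\Delta^*$, then $(\Phi_k(\vartheta_k),\Phi_{k+1}(\vartheta_{k+1}))\in\cR_k$ at each of its steps.
\end{lemma}
\begin{proof}
By scaling, take $\Delta^*=1$. Only membership in $\cC([k,k+1])$ needs proof. Let $x=\vartheta_k-\bar\theta_k$, and assume inductively that $|f_j^\top x|\le r_j$ for all $j$, which is true at time $0$. With $e=y-\phi^\top\bar\theta$ we have $x^+=x-Le+d$, where $\|d\|\le1$, and $|g_j^\top x-e|\le s_j$. So for $j\in\cS$ the number $n_j=u_j^\top x-\beta_je$ satisfies $|n_j|\le a_j$.

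The identities $Q_{N+1}^\top-I=\sum_iH_N\cdots H_{i+1}(H_i-I)$ and $Q_{N+1}^\top Q_iv_i=-H_N\cdots H_{i+1}v_i$ give
\[
(f_j^+)^\top(x-Le)=f_j^\top x-\sum_{i\in\cS}(f_i^\top x+n_i)\,v_i^\top H_{i+1}\cdots H_Nf_j.
\]
The last factor is $0$ for $i>j$ and $1$ for $i=j$. For $i<j$ it has modulus at most $1$, since $H_{i+1}\cdots H_Nf_j$ is a unit vector orthogonal to $f_i$. Thus $(f_j^+)^\top x^+$ is within $\delta_j$ of $-n_j$ if $j\in\cS$, and within $\delta_j$ of $f_j^\top x$ otherwise. In both cases its modulus is at most $r_j^+$, which closes the induction. The normalized coordinate therefore changes by at most $2$. For $j\notin\cS$ it changes by at most $\delta_j/r_j^++r_j(1/r_j-1/r_j^+)=\omega_j$.
\end{proof}

\subsection{Boundedness of the Dual Variation}
For vectors $p_s,\dots,p_t\in\R^N$ and $I=[s,t]$, define
\[
V_{j,I}(p)=\sum_{s\le i<t}\big(|p_{j,i+1}-p_{j,i}|+\omega_{j,i}|p_{j,i+1}|\big),\qquad V_I(p)=\sum_jV_{j,I}(p).
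\]
Each $|p_{j,i}|$ exceeds the $\omega$-weighted mean of the numbers $|p_{j,l+1}|$ by at most the total variation. Therefore
\begin{equation}
\label{eq:point}
\min\{1,\Omega_j(I)\}\,|p_{j,i}|\le V_{j,I}(p)\qquad(s\le i\le t).
\end{equation}

\begin{lemma}
\label{lem:var}
For a dual path of cost $\Lambda$, put $p_{j,i}=r_{j,i}f_{j,i}^\top z_i$. Then $V_{[0,k]}(p)\le18^N\Lambda$ and $\sum_j|p_{j,k}|\le18^N\Lambda$.
\end{lemma}
\begin{proof}
Consider one step $z^+=z+\mu\phi$. We claim that there are scalars $\tau_j$ with
\begin{equation}
\label{eq:level}
\Pi_jQ_j^\top z^+=\Pi_jz+\tau_jg_j.
\end{equation}
Take $\tau_1=\mu$. Applying $\Pi_{j+1}H_j$ to \eqref{eq:level} turns its left side into $\Pi_{j+1}Q_{j+1}^\top z^+$. If $j\notin\cS$, we may take $\tau_{j+1}=\tau_j$. If $j\in\cS$, then $\Pi_{j+1}H_jg_j=0$, and the right side becomes
\begin{equation}
\label{eq:swap}
\Pi_{j+1}H_j\Pi_jz=\Pi_{j+1}z+\tau_{j+1}g_{j+1},\qquad\tau_{j+1}=-\beta_jv_j^\top\Pi_jz.
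\end{equation}
This proves the claim.

Put $\zeta_j=\|\Pi_jz\|$ and $\ell_j=\delta_j\zeta_j^++s_j|\tau_j|$. With sums taken over the $k$ steps, let
\[
\Lambda_j=r_0\zeta_{j,0}+\sum\ell_j,\qquad G_j=\sum(r_j-a_j)\zeta_j.
\]
Then $\Lambda_1=\Lambda$. The left side of \eqref{eq:level} has norm $\zeta_j^+$, and $a_j\|g_j\|\le2s_j$ for every $j$. Hence
\begin{equation}
\label{eq:pot}
r_j^+\zeta_j^+=a_j\zeta_j^++\delta_j\zeta_j^+\le a_j\zeta_j+2\ell_j.
\end{equation}
Subtracting $r_j\zeta_j$ and summing over time gives
\begin{equation}
\label{eq:G}
r_{j,k}\zeta_{j,k}+G_j\le2\Lambda_j.
\end{equation}

Next we compare consecutive levels. If $j\notin\cS$, then $\delta_{j+1}=\delta_j$ and $s_{j+1}\le3s_j$, so $\ell_{j+1}\le3\ell_j$. If $j\in\cS$, then $s_{j+1}\le(r_j+a_j)\|g_j\|$, and \eqref{eq:swap} gives $\zeta_{j+1}^+\le\zeta_j$ and $|\tau_{j+1}|\le\sqrt2\zeta_j/\|g_j\|$. Since also $\zeta_{j+1}^+\le\zeta_j^+$,
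\[
\ell_{j+1}\le\ell_j+(1+\sqrt2)(r_j+a_j)\zeta_j\le\ell_j+\tfrac{15}2(r_j-a_j)\zeta_j.
\]
Thus $\Lambda_{j+1}\le3\Lambda_j+\frac{15}2G_j\le18\Lambda_j$, and $\sum_j\Lambda_j\le18^N\Lambda/17$. Together with \eqref{eq:G}, this proves the second assertion.

For $j\notin\cS$, \eqref{eq:level} gives $p_j^+-p_j=\delta_j(f_j^+)^\top z^++r_j\tau_jc_j$. The step then contributes at most $3\ell_j$ to $V_{j,[0,k]}$. For $j\in\cS$, by \eqref{eq:pot}, it contributes at most
\[
r_j\zeta_j+3r_j^+\zeta_j^+\le(r_j+3a_j)\zeta_j+6\ell_j\le5(r_j-a_j)\zeta_j+6\ell_j.
\]
So $V_{j,[0,k]}\le6\Lambda_j+5G_j\le16\Lambda_j$. Summing over $j$ completes the proof.
\end{proof}

\section{Stability and Convergence Analysis for Algorithm 2}
\label{sec:two}
Assumptions \ref{as:1} and \ref{as:2} are in force, so all polytopes formed by the algorithm are nonempty by Lemma \ref{lem:box}.

\subsection{Boundedness of the Rounding Error}
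We say that a block $([s,t],\cP)$ has \emph{defect at most} $\gamma$ if, for all $p_s,\dots,p_t\in\R^N$,
\begin{equation}
\label{eq:defect}
\max_{(\xi,\eta)\in\cP}(p_t^\top\eta-p_s^\top\xi)\le\sum_{s\le i<t}\max_{(\xi,\eta)\in\cR_i}(p_{i+1}^\top\eta-p_i^\top\xi)+\gamma V_{[s,t]}(p).
\end{equation}
Each $\cR_i$ has defect $0$. The right side is additive over adjacent intervals, so composing blocks of defect at most $\gamma$ gives a block of defect at most $\gamma$. The next lemma controls a run of $m$ roundings by a bound independent of $m$.

\begin{lemma}
\label{lem:run}
Let $(I_i,\cA_i)$, $1\le i\le m$, be blocks of defect at most $\gamma$, with $I_i=[t_{i-1},t_i]$. Suppose that each coordinate is either active on every $I_i$ or inactive on $I=[t_0,t_m]$. Let $\cP_0$ be the identity relation and $\cP_i=\Round_{[t_0,t_i]}(\cP_{i-1}\circ\cA_i)$. Then $(I,\cP_m)$ has defect at most $\gamma+9Nh$.
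\end{lemma}
\begin{proof}
Fix $p$ and $(\xi^m,\eta^m)\in\cP_m$. Write $p^i=p_{t_i}$ and $\Omega_j^i=\Omega_j([t_0,t_i])$, and let $F$ be the set of coordinates inactive on $I$. By \eqref{eq:point},
\[
S:=\sum_{j\in F}|p_j^0|\Omega_j^m\le V_I(p).
\]
By homogeneity we may assume $S\in\{0,1\}$. For $j\in F$ with $p_j^0\ne0$, obtain $q_j$ by rounding $p_j^0$ toward zero to a signed power of $1+h$. Set the other entries of $q$ to zero. Let $q^i$ retain those entries of $q$ with $|q_j|\Omega_j^i\ge h$, and vanish elsewhere. Then $q^i\in Z([t_0,t_i])$.

\emph{Tracing back.} Fix a cell $C$ containing $\xi^m$. Given $(\xi^i,\eta^i)\in\cP_i$ with $\xi^i\in C$, apply \eqref{eq:round} to $C$, a cell containing $\eta^i$, and $q^i$. We obtain $(\xi^{i-1},\eta^{i-1})\in\cP_{i-1}$ and $(\eta^{i-1},\hat\eta^i)\in\cA_i$ with
\begin{equation}
\label{eq:back}
\xi^{i-1}\in C,\qquad\|\eta^i-\hat\eta^i\|_\infty\le h^2,\qquad(q^i)^\top(\eta^i-\xi^i)\le(q^i)^\top(\hat\eta^i-\xi^{i-1}).
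\end{equation}
At the end $\eta^0=\xi^0$. Therefore
\[
(p^m)^\top\eta^m-(p^0)^\top\xi^m=\sum_{i=1}^m\big[(p^i)^\top\hat\eta^i-(p^{i-1})^\top\eta^{i-1}\big]+\sum_jD_j,
\]
where $D_j=p_j^0(\xi_j^0-\xi_j^m)+\sum_{i=1}^mp_j^i(\eta_j^i-\hat\eta_j^i)$. The first sum is bounded by the right side of \eqref{eq:defect} for $I$. It remains to prove $\sum_jD_j\le9NhV_I(p)$.

\emph{Active coordinates.} If $j\notin F$, then $|p_j^{i-1}|$ and $|p_j^i|$ are at most $V_{j,I_i}(p)/h$ by \eqref{eq:point}. Hence $D_j\le2hV_{j,I}(p)$.

\emph{Inactive coordinates.} Define
\[
b^i=\xi^0-\xi^i+\sum_{l=1}^i(\eta^l-\hat\eta^l)=(\eta^i-\xi^i)-\sum_{l=1}^i(\hat\eta^l-\eta^{l-1}).
\]
The second expression shows that $|b_j^i|\le2\Omega_j^i$. For $j\in F$, the first then shows that every tail sum $\sum_{i=l}^m(\eta_j^i-\hat\eta_j^i)$ has modulus at most $4h+h^2\le5h$. Summation by parts gives
\[
D_j=p_j^0b_j^m+\sum_{l=1}^m(p_j^l-p_j^{l-1})\sum_{i=l}^m(\eta_j^i-\hat\eta_j^i)\le p_j^0b_j^m+5hV_{j,I}(p).
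\]
If $S=0$, the terms $p_j^0b_j^m$ vanish. Suppose $S=1$, and let $i(j)$ be the last index in $\{0,\dots,m\}$ with $|q_j|\Omega_j^i<h$. The last inequality in \eqref{eq:back} says that $(q^i)^\top(b^i-b^{i-1})\le0$. Summing it over $i$ yields $\sum_jq_j(b_j^m-b_j^{i(j)})\le0$, so $q^\top b^m\le2Nh$. Since $|p_j^0-q_j|\le h|p_j^0|$ on $F$, we obtain in both cases
\[
\sum_{j\in F}p_j^0b_j^m\le(2N+2)hS.
\]
Altogether $\sum_jD_j\le(2N+7)hV_I(p)\le9NhV_I(p)$.
\end{proof}

\begin{lemma}
\label{lem:slots}
Every block stored by Algorithm 2 has defect at most $36N^2h$.
\end{lemma}
\begin{proof}
Suppose all blocks arriving at slot $n$ have defect at most $\gamma$. Consider a block produced there in step 3 from $m$ arrivals, with intervals $I_1,\dots,I_m$. Each $I_i$ has at least $n-1$ active coordinates, by step 4. If $m\ge2$, the interval $I_1\cup\dots\cup I_{m-1}$ was stored in slot $n$, so it has at most $n-1$ active coordinates. This union and each of $I_1,\dots,I_{m-1}$ therefore have the same active set. By Lemma \ref{lem:run}, the stored block had defect at most $\gamma+9Nh$.

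The last rounding adds at most $9Nh$, by Lemma \ref{lem:run} for a single block, where the hypothesis on coordinates is automatic. Thus each slot adds at most $18Nh$, and $18N(N+1)h\le36N^2h$.
\end{proof}

\subsection{Optimality and Parameter Convergence}
A \emph{linear estimator of order} $M$ is a recursion
\begin{equation}
\label{eq:linear}
\chi_{k+1}=A_k\chi_k+b_ky_k,\qquad\chi_k\in\R^M,
\end{equation}
in which $A_k,b_k$ are arbitrary functions of $\phi_0,\dots,\phi_k$. Its estimates at time $k$ are arbitrary functions of $\chi_k$ and the regressors. The main result follows.

\begin{theorem}
\label{th:main}
Let $0<\eps\le1$, let the regressor sequence be arbitrary, and let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(a)] Algorithm 2 stores at most $M_\eps$ inequalities, and for all $k$,
\[
X_k(\Delta^*)\subset P_k\subset X_k\big((1+\eps)\Delta^*\big),\qquad\|\tilde\theta_k\|\le(1+\eps)\rho_k\Delta^*.
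\]
\item[(b)] Suppose $\phi_k$ is PE, and put $R=(\phi_{\max}T+\sigma)\sqrt{T/\alpha}$. Then for $k\ge T$ we have $\rho_k^0\le\rho_k\le R$ and
\[
\|\tilde\theta_k\|\le(1+\eps)\Delta^*\Big[\rho_k^0+R\exp\Big(-\frac{k-T}{2R}\Big)\Big].
\]
\item[(c)] There is a linear estimator of order at most $M_\eps$ that does not use $\Delta^*$ and, for all $k$ and $z$, estimates $z^\top\theta_k^*$ with error at most $(1+\eps)\rho_k(z)\Delta^*$. It also provides a vector estimate with error at most $2(1+\eps)\rho_k\Delta^*$. Its coefficients are computed with memory and work per step depending only on $N$ and $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The first inclusion follows from Lemma \ref{lem:box}, because rounding only enlarges sets. For the second, take $\Delta^*=1$ and $\vartheta\in P_k$, with initial point $\vartheta_0$. Fix a dual path and define $p$ as in Lemma \ref{lem:var}, so that $p_i^\top\Phi_i(x)=z_i^\top(x-\bar\theta_i)$. The definition of $\cR_i$ gives
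\[
\max_{\cR_i}(p_{i+1}^\top\eta-p_i^\top\xi)\le\mu_iy_i+\sigma|\mu_i|+(1+h)\|z_{i+1}\|-z_{i+1}^\top\bar\theta_{i+1}+z_i^\top\bar\theta_i.
\]
Also $z_0^\top(\vartheta_0-\theta_0)\le(1+h)r_0\|z_0\|$. Insert these bounds in \eqref{eq:defect} for the composition of the stored blocks. The terms in $\bar\theta$ telescope, and Lemmas \ref{lem:slots} and \ref{lem:var} give
\[
z_k^\top\vartheta\le\psi+\big(1+h+36N^218^Nh\big)\Lambda\le\psi+(1+\eps)\Lambda.
\]
By Lemma \ref{lem:dual}, $\vartheta\in X_k(1+\eps)$. So $P_k$ contains $\theta_k^*$ and has radius at most $(1+\eps)\rho_k\Delta^*$.

(b) Let $k\ge T$. Every $\vartheta\in X_k(1)$ has residuals at most $\phi_{\max}T+\sigma$ on the last $T$ samples. It therefore lies within $R$ of their least squares fit, and $\rho_k\le R$. Note that $R\ge1$, since $\alpha\le T\phi_{\max}^2$.

Set $\lambda_i=0$ for $i\le T$ and $\lambda_{i+1}=\lambda_i+(1-\lambda_i)/(2R)$ for $i\ge T$. Fix the outputs and a path $\vartheta^\circ$ feasible at level $1$. Map every path $\vartheta$ feasible at that level to
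\[
\vartheta_i'=\lambda_i\vartheta_i+o_i,\qquad o_i=\theta_0-\lambda_i\vartheta_i^\circ+\sum_{l<i}\lambda_l(\vartheta_{l+1}^\circ-\vartheta_l^\circ).
\]
This path starts at $\theta_0$. Its increments are $\lambda_i(\vartheta_{i+1}-\vartheta_i)+(\lambda_{i+1}-\lambda_i)(\vartheta_{i+1}-\vartheta_{i+1}^\circ)$, of norm at most $1$. So it is feasible with $r_0=0$ for the outputs $\lambda_iy_i+\phi_i^\top o_i$, which do not depend on $\vartheta$. Thus $\lambda_k\rho_k\le\rho_k^0$, and $\rho_k\le\rho_k^0+(1-\lambda_k)R$. Now use $1-\lambda_k\le e^{-(k-T)/(2R)}$ and (a).

(c) Run Algorithm 2 with zero outputs, $\theta_0=0$ and $\Delta^*=1$. Its polytopes depend only on the regressors, and $P_k\subset(1+\eps)K_k$ by (a). Write each of its inequalities in the original variables as $a^\top x_s+b^\top x_t\le c$. Here $c\ge0$, since the zero path is feasible. We attach to the inequality an offset $o$, computed from the actual outputs, such that
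\begin{equation}
\label{eq:offset}
|a^\top\theta_s^*+b^\top\theta_t^*-o|\le c\Delta^*.
\end{equation}
For the measurement, increment and initial inequalities, take $\pm y_k$, $0$ and $a^\top\theta_0$, respectively. For those of $\cC([k,k+1])$, Lemma \ref{lem:box} allows $o=a^\top\bar\theta_k+b^\top\bar\theta_{k+1}$. Here $\bar\theta$ is computed from the actual outputs by \eqref{eq:gain}, which does not involve $\Delta^*$.

By Farkas' lemma, any inequality implied by these is a nonnegative combination of them, possibly with a larger right side. The same combination of offsets satisfies \eqref{eq:offset}. Apply this at each rounding, to the inequalities of the blocks being combined. The stored offsets and $\bar\theta_k$ then obey a recursion \eqref{eq:linear} of order at most $M_\eps$. Applying it to the implied inequality $z^\top x_k\le(1+\eps)\rho_k(z)$ gives the estimate of $z^\top\theta_k^*$.

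For the vector estimate, find the least $\hat\Delta\ge0$ for which the stored system $|a^\top\vartheta_s+b^\top\vartheta_t-o|\le c\hat\Delta$ has a solution, and return its component $\vartheta_k$. By \eqref{eq:offset}, $\hat\Delta\le\Delta^*$, so $(\vartheta-\theta^*)/(2\Delta^*)$ satisfies the zero-output inequalities. The error lies in $2(1+\eps)\Delta^*K_k$, and \eqref{eq:rho} finishes the proof.
\end{proof}

\begin{remark}
Part (b), with Remark \ref{rem:start}, is the counterpart of \cite[Theorem 1]{cui}. No estimator can guarantee an error below $\rho_k^0\Delta^*$, even if it knows $\theta_0^*$. Hence no valid uniform ultimate bound under Assumption \ref{as:1} improves on (b) by more than the factor $1+\eps$. The constants $T,\alpha,\phi_{\max}$ appear only in the analysis.
\end{remark}

\begin{remark}
As stated in its arXiv version, \cite[Theorem 1]{cui} requires some $\lambda_\Omega\in(0,1)$ with $\alpha\lambda_\Omega(1-\lambda_\Omega)^{T-1}>1+\sup_k\|\phi_k\|^2$. This cannot be met, because $\alpha\le T\sup_k\|\phi_k\|^2$ and $T\lambda_\Omega(1-\lambda_\Omega)^{T-1}\le1$. We use no result of \cite{cui}.
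\end{remark}

\section{Lower Bounds on the Order}
\label{sec:lower}
In this section $\sigma=0$, and the symbols of Section \ref{sec:algo} are free for reuse. A \emph{path} is a sequence whose steps have norm at most $1$; its outputs are $y_i=\phi_i^\top x_i$. Fix $0\le\nu<1$ and unit vectors $g_1,\dots,g_n\in\R^m$ with $|g_i^\top g_l|\le\nu$ for $i\ne l$. Put $\kappa_0=2/(1+\nu)$. We first construct a parameter motion that the outputs reveal but the recursion forgets.

\begin{lemma}
\label{lem:blind}
Let $1<\kappa<\kappa_0$. For each integer $J\ge0$ there is an integer $T_J$ with the following property. For every recursion \eqref{eq:linear} of any order $M\ge0$, with regressors in $\R^{1+Jm}$, there are $t\le T_J$, regressors $\phi_0,\dots,\phi_{t-1}$ of norm at most $2$, a vector $q$ with $\|q\|\le1$, and a path $x$ with $x_0=0$, such that:
\begin{enumerate}
\item[(i)] every path $x'$ with zero outputs satisfies $|q^\top x_t'|\le1$;
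\item[(ii)] the outputs of $x$ take $\chi_0=0$ to $\chi_t=0$, and $q^\top x_t=\kappa^{J-\lfloor M/n\rfloor}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J=0$ take $t=1$, $\phi_0=q=1$ and $x_1=\kappa^{-\lfloor M/n\rfloor}$.

For $J\ge1$, call the last $m$ coordinates new and the others old, and place the $g_i$ in the new coordinates. Put $a=\kappa^{J-1-\lfloor M/n\rfloor}$ and $U=(n+1)(2T_{J-1}+1)$. Choose $0<\gamma\le1$ with $1+\gamma U\le\kappa_0/\kappa$. The sequence begins with $\lceil2\kappa^J/\gamma\rceil$ zero regressors and will have at most $U$ further terms. This defines $T_J$.

Next come $n$ rounds. In round $i$, apply the induction hypothesis in the old coordinates to the recursion continued from the current regressor history. Append the resulting regressors, with their vector $q_i$ used in a final \emph{probe} $q_i+\gamma g_i$. Then append $T_{J-1}$ zero regressors. Extend the resulting path to a path $x^i$ that vanishes before the round and returns to zero during these last steps. After the probe, $x^i$ has the same effect on the state as a single output $a$ at that probe.

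At a time $t$ after the rounds, let $W_tY$ be the state produced by outputs $Y_1,\dots,Y_n$ at the probes and zero outputs elsewhere. We claim that the sequence can be ended at a time $t$ with a path $x^\circ$ in the old coordinates, vanishing through the rounds, whose state is $W_tY$, and such that one of the following holds:
\begin{enumerate}
\item[1.] $\|Y\|_\infty\ge a$;
\item[2.] $\|Y\|_\infty<a$, and some $q$ with $\|q\|\le1$ satisfies (i) and $q^\top x_t^\circ=\kappa a$.
\end{enumerate}
Whenever $W_t$ is not injective, case 1 holds with $x^\circ=0$ and $Y$ in its kernel. Suppose $W_t$ is injective at the end of the rounds. Since $W_{t+1}=A_tW_t$, the recursion induces one of order $M-n$ on the quotients $\R^M/\operatorname{range}W_t$, as long as $W_t$ stays injective. Set its coefficients to zero once injectivity fails. Apply the induction hypothesis to this recursion in the old coordinates, and append the regressors. We obtain $q$ satisfying (i) and a path $x^\circ$ with
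\[
q^\top x_t^\circ=\kappa^{J-1-\lfloor(M-n)/n\rfloor}=\kappa a.
\]
If $W_t$ is still injective, the state of $x^\circ$ is zero in the quotient, so it equals some $W_tY$. This proves the claim.

In case 2, take $x=x^\circ-\sum_lY_lx^l/a$. The summands move at disjoint times, so $x$ is a path, and (ii) holds.

In case 1, multiply $(Y,x^\circ)$ by a scalar of modulus at most $1$ so that $Y_i=-\|Y\|_\infty=-(\kappa_0-1)a$ for some $i$. Let $x^{\rm new}$ move from $0$ to $\kappa_0ag_i/\gamma$ during the initial zero regressors and then stay there. Its only nonzero outputs are $Y_l'=\kappa_0ag_l^\top g_i$ at the probes. We have $Y_i+Y_i'=a$, and $|Y_l+Y_l'|\le(\kappa_0-1+\kappa_0\nu)a=a$ for $l\ne i$. Hence
\[
x=x^{\rm new}+x^\circ-\sum_l(Y_l+Y_l')x^l/a
\]
is a path with final state zero. With $q=(\kappa/\kappa_0)\gamma g_i$ we get $q^\top x_t=\kappa a$, which is (ii). A path $x'$ with zero outputs has $\gamma|g_i^\top x'|=|q_i^\top x'|\le1$ at probe $i$. So $|q^\top x_t'|\le(\kappa/\kappa_0)(1+\gamma U)\le1$, which is (i).
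\end{proof}

Say that an estimator has \emph{factor} $A$ if
\[
\limsup_k|\mathbf e_N^\top\tilde\theta_k|\le A\Delta^*\limsup_k\rho_k
\]
for all PE regressors and all bounded parameter sequences satisfying Assumptions \ref{as:1} and \ref{as:2}. By \eqref{eq:rho}, this follows from a guarantee with factor $A$ either in norm or in each direction.

\begin{theorem}
\label{th:lower}
If $N\ge4$ and a linear estimator of order $M$ has factor $A$, then
\begin{equation}
\label{eq:lower}
A\ge\kappa_0^{\lfloor(N-2)/m\rfloor-\lfloor M/n\rfloor}.
\end{equation}
In particular, with an absolute constant $c>0$:
\begin{enumerate}
\item[(a)] if $A\le1+\eps$ and $0<\eps<1/2$, then $M\ge\frac12(4\eps)^{-(N-3)/2}$;
\item[(b)] if $M=N$, then $A\ge(4/3)^{(N-9)/6}$;
\item[(c)] if $M\ge N$, then $A\ge\frac12\exp\big(cN/\log(2M/N)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $J=\lfloor(N-2)/m\rfloor$, $1<\kappa<\kappa_0$, $a=\kappa^{J-\lfloor M/n\rfloor}$ and $0<\gamma\le1$. Build the regressors in stages of length $P=N+2T_J$. A stage begins with $\mathbf e_1,\dots,\mathbf e_{N-1}$. It continues with the sequence that Lemma \ref{lem:blind} gives in the first $1+Jm$ coordinates for the current history. It ends with the probe $q+\gamma\mathbf e_N$ followed by zeros. Since $\|q\|\le1$ and $\gamma$ is fixed, the whole sequence is PE with window $2P$.

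For $k\ge P$ we have $\rho_k(\mathbf e_j)\le2P$ for $j<N$, and $\rho_k(\mathbf e_N)\le1/\gamma+2P$ by (i). So $\rho_k\le1/\gamma+2NP$.

Define a bounded path $x$ starting at $0$. Its last coordinate $x^{(N)}$ increases by at most one at the first step of each stage until it reaches $a/\gamma$. In each stage, its other coordinates follow the path of the lemma multiplied by $-\gamma x^{(N)}/a$, and return to zero after the probe. The probe output is zero, so $x$ contributes nothing to the state at the end of any stage. At those times the parameters $\theta_0\pm\Delta^*x$ yield the same estimate. For one sign, the error in the last coordinate is at least $\Delta^*a/\gamma$ infinitely often. Thus $A\ge a/(1+2NP\gamma)$. Letting $\gamma\to0$ and then $\kappa\to\kappa_0$ proves \eqref{eq:lower}.

For (a), take $m=N-2$, $\nu=1-2\eps$ and a maximal family $g_i$. Balls of radius $2\sqrt\eps$ around the points $\pm g_i$ cover the sphere. Projecting onto $\R^{m-1}$ and comparing volumes gives $2n(2\sqrt\eps)^{m-1}\ge1$. If $M<n$, then \eqref{eq:lower} gives $A\ge1/(1-\eps)>1+\eps$.

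For (b), take three lines at angles of $60^\circ$ in the plane, so that $m=2$, $n=3$ and $\nu=1/2$.

For (c), Hoeffding's inequality and a union bound over normalized random sign vectors give a family with $\nu=1/2$ and $n=\lfloor e^{m/16}\rfloor$. The least $m$ with $n\ge2mM/N$ is $O(\log(2M/N))$. For this $m$, the exponent in \eqref{eq:lower} is at least $N/(2m)-2$.
\end{proof}

\begin{remark}
For $N\ge5$ and $\eps\le2^{-N}$, Theorems \ref{th:main}(c) and \ref{th:lower}(a) show that the least order attaining the factor $1+\eps$ is $\eps^{-\Theta(N)}$.
\end{remark}

\begin{remark}
Theorem \ref{th:lower}(b) covers every law $\theta_{k+1}=\theta_k+L_k(y_k-\phi_k^\top\theta_k)$ whose gain depends only on past and present regressors. This includes both algorithms of \cite{cui}, gradient laws, Kalman filters, and RLS with forgetting determined by the regressors. The base $4/3$ is the projection constant of the regular hexagon \cite{grunbaum}. Conversely, Lemma \ref{lem:dual} shows that $\rho_k(z)$ is the infimum of $\Lambda$ over dual paths ending at $z$. By Lemmas \ref{lem:box} and \ref{lem:var}, Algorithm 1 therefore has factor $18^N$, so the best factor in this class is $2^{\Theta(N)}$.
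\end{remark}

\section{An Example}
\label{sec:example}
RLS with forgetting can be arbitrarily far from optimal even for $N=2$. Let $\sigma=0$ and $\phi_k=(1,\pm1/n)^\top$, where the sign changes every $n$ steps. Consider a path with unit steps and zero outputs. The two measurements around a sign change bound its second coordinate by $n$ at the earlier of the two times. For $k>n$ it follows that $\rho_k(\mathbf e_2)\le2n+1$ and $\rho_k(\mathbf e_1)\le3$. By Theorem \ref{th:main}, the error of Algorithm 2 is then at most $(1+\eps)(2n+4)\Delta^*$.

Now take $\theta_k^*=(k\Delta^*,0)^\top$ and RLS with any forgetting factor in $(0,1)$. Up to a vanishing contribution from its initialization, RLS fits the weighted means $\bar y^+$ and $\bar y^-$ of the outputs of each sign. Its second coordinate is $n(\bar y^+-\bar y^-)/2$. When $k$ is a multiple of $2n$, the sample times of one sign are those of the other shifted by $n$, so $|\bar y^+-\bar y^-|=n\Delta^*$. Hence $\limsup_k\|\tilde\theta_k\|\ge n^2\Delta^*/2$, whichever forgetting factor is chosen.

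\section{Conclusions}
\label{sec:conclusion}
Drifting parameters can be tracked within $1+\eps$ of the optimal worst-case error with memory independent of time and excitation. Under PE this gives exponential convergence to a ball of nearly optimal radius. Without PE, the error bound stays within the same factor of the best that any estimator can guarantee. For linear estimators and $\eps\le2^{-N}$, the required order is $\eps^{-\Theta(N)}$. The constants in \eqref{eq:h} are far too large for direct implementation. For a fixed small $\eps$, the order lies between $2^{\Omega(N)}$ and $2^{O(N^2)}$, and we leave this gap open.

\end{document}
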